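# The Price of Timers in Two-Hop Relay Routing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Timers for two-hop routing can be designed by choosing the expected number of copies as a function of time. We determine how much delivery probability is lost when this mean trajectory is realized by timers rather than by closed-loop control. Contacts are independent Poisson processes with constant rates, trajectories are absolutely continuous, and the numbers of classes and relays are arbitrary. Exponential timers achieve at least half the delivery probability of any policy with the same mean trajectory, even a centralized policy with instant acknowledgments. The constant 1/2 is sharp at every level of the delivery probability. Deterministic time stamps raise it to 0.549…, and no rule in which each relay reacts only to its own source contacts can guarantee more. We also give variational formulas for the sharp constants against policies that do not observe destination contacts.

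## I. Introduction

In a delay tolerant network with two-hop routing [2], [3], the source hands copies of a message to the relays it meets, and the relays pass them only to the destination. Timers limit the memory and energy that the copies consume. Altman, Başar and De Pellegrini [1] let the timer rates vary in time and choose them by linear quadratic control. Their cost depends only on the trajectory $X(t)$ of the expected numbers of copies in the different classes.

Many policies share one trajectory, and hence one cost, while differing in delivery probability. A coordinator could prevent redundant copies, or erase all copies upon delivery. We ask how much such a policy can improve on the timers of [1].

Al Hanbali, Nain and Altman [4] evaluated timers with fixed parameters. Closed-loop forwarding was studied in [5] and [6], and the latter compares it with several open-loop policies. Singh et al. [7] proved that an open-loop forwarding policy is asymptotically optimal in a fluid limit. For finite multi-class networks, Basilico, Cesana and Gatti [8] gave approximation guarantees relative to the best open-loop forwarding policy. We know of no earlier sharp comparison of timers with closed-loop control that holds for every population and all contact rates.

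Outside networking, the closest results concern the correlation gap [9] and stationary prophet inequalities [10]. The correlation gap gives a factor $1-1/e$ if each relay independently imitates its role in the closed-loop policy. This may require reacting to destination contacts, which a timer does not do. Two of our tools are adapted from elsewhere. Inequality (9) below is a Poisson form of Border's condition [11], related to constraints used in [10]. The analysis of exponential timers uses a storage function in the sense of [12].

In the Poisson model of [1], we obtain the following worst-case ratios of delivery probabilities at equal mean trajectory.

| | against all policies | against policies that ignore destination contacts |
|---|---|---|
| exponential timers of [1] | $1/2$ | $\approx 0.727$ |
| best timer rule | $1-\exp\left(-\int_0^1\frac{1-e^{-s}}{s}ds\right)=0.549\ldots$ | $\approx 0.811$ |

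The last column contains numerical evaluations of the exact formula (7). We also prove a lower bound on the delivery probability in terms of $X$ alone, which is always within a factor two of the truth. It replaces a bound in [1] whose direction is reversed.

Section II presents the model, and Section III analyzes two kinds of timers. Section IV bounds the performance of closed-loop policies, and Section V constructs matching examples. Section VI evaluates the remaining constants, and Section VII concludes. Proofs are in the Appendix.

## II. The Model

There are $K$ classes, with $N_k$ relays in class $k$. A class $k$ relay meets the source at rate $a_k>0$ and the destination at rate $b_k>0$. These are $\Lambda_{sk}$ and $\Lambda_{kd}$ in [1]. We also write $a_i,b_i$ for the rates of relay $i$. All contact processes are independent and Poisson. Relays are initially empty, the deadline is $\tau$, and only deliveries through relays are counted.

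The source offers a copy at every contact. A *policy* assigns to a source contact of relay $i$ at time $\sigma$ a holding interval $(\sigma,\sigma']$. This interval may be empty, and it ends no later than the relay's next source contact, where a new interval may begin. Let $\xi_i(t)$ be the indicator of the union of these intervals. The processes $\xi_i$ must be adapted to the history of all contacts and to an independent random seed. We distinguish two subclasses.

- A policy is *blind* if it does not depend on destination contacts.
- A policy is a *timer rule* if each $\xi_i$ depends only on the seed and on the source contacts of relay $i$.

The delivery time $T$ is the first time a relay holding a copy meets the destination. The delivery probability is $P=\Pr(T\le\tau)<1$. The *trajectory* of a policy is $X_k(t)=\sum_{i\in\text{class }k}E\xi_i(t)$, and we put
$$x_k=X_k/N_k,\qquad r_k=b_kx_k/a_k .$$

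Call $X\ge0$ *feasible* if it is absolutely continuous, $X(0)=0$, and
$$\dot x_k\le a_k(1-x_k)\quad\text{a.e.}\tag{1}$$
These are the trajectories of the dynamics in [1] with nonnegative discarding rates. An empty relay stays empty until it meets the source, so $(1-x_k(t))e^{a_kt}$ is nondecreasing under every policy. The trajectory of a policy is therefore feasible whenever it is absolutely continuous.

For a blind policy,
$$P=E[1-e^{-H}],\qquad H=\sum_i b_i\int_0^\tau\xi_i\,dt .\tag{2}$$
We call $H$ the *exposure*.

*Remark II.1.* In [1], the quantity $D=1-\exp(-\sum_kb_k\int_0^\tau X_k\,dt)$ is stated to be a lower bound on $P$. Jensen's inequality applied to (2) shows that it is an upper bound, and the gap is unbounded. With one relay that never discards, $\tau=1$, $a=\varepsilon$ and $b=\varepsilon^{-2}$, we have $P\le\varepsilon$, while $D\to1$ as $\varepsilon\to0$.

## III. Realizing a Trajectory with Timers

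Fix a feasible $X$. We consider two timer rules.

**Exponential timers (E).** As in [1], a class $k$ copy is discarded at rate
$$M_k=\frac{a_k(1-x_k)-\dot x_k}{x_k},$$
independently of everything else. Where $x_k=0$, it is discarded at once.

**Window timers (W).** Let $\theta_k(t)=-\ln(1-x_k(t))/a_k$. A relay holds a copy at time $t$ exactly when it met the source during $[t-\theta_k(t),t)$. By (1), the function $t-\theta_k(t)$ is nondecreasing from $0$. The rule is thus implemented by stamping the copy, at each source contact $\sigma$, with the expiry time $\max\{t\le\tau:t-\theta_k(t)\le\sigma\}$.

Neither rule uses the rates $b_k$. Define
$$g_E(r)=\frac r{1+r},\qquad g_W(r)=1-e^{-r},$$
and, for $g=g_E$ or $g_W$,
$$G(X)=\sum_kN_ka_k\int_0^\tau g(r_k(t))\,dt .\tag{3}$$
We write $G_E,G_W$ for the two functionals, and $P_E,P_W$ for the delivery probabilities of the two rules.

**Proposition III.1.** *For feasible $X$, both rules have trajectory $X$, and*
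$$P_E\ge1-e^{-G_E(X)},\qquad P_W\ge1-e^{-G_W(X)} .$$

The class $k$ integrand of $G_E$ equals $\big((a_kN_k)^{-1}+(b_kX_k)^{-1}\big)^{-1}$. The two hops thus combine like conductances in series, whereas $D$ accounts only for the second.

## IV. Comparison with Closed-Loop Control

We treat two benchmarks together.

- For all policies, let $U(h)=\min(h,1)$ and $\ell_q=1$.
- For blind policies, let $U(h)=1-e^{-h}$ and $\ell_q=\ln(1/q)$.

Here $0<q<1$. In both cases, direct integration gives, for $h,c\ge0$,
$$U(h)=\int_0^1\min(h,\ell_q)\,dq,\qquad f(c):=\sup_{h\ge0}\,(U(h)-ch)=\int_0^1\ell_q\mathbf 1_{\{c<q\}}\,dq.\tag{4}$$

Let $\Omega$ be the set of pairs $(i,t)$ with $i$ a relay and $t\in[0,\tau]$. The source contacts form a Poisson process on $\Omega$ with intensity $\mu=a_i\,dt$. The first step is to charge a price for exposure.

**Proposition IV.1.** *Let $c:\Omega\to[0,\infty)$ be bounded and measurable, and let $A_q=\{c<q\}$. Every policy in the benchmark class satisfies*
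$$P-\sum_i\int_0^\tau c(i,t)\,b_i\,E\xi_i(t)\,dt\le\int_0^1\ell_q\big(1-e^{-\mu(A_q)}\big)\,dq.\tag{5}$$

A suitable price reduces every network to one variational problem. For bounded measurable $h:(0,1)\to[0,\infty)$, let
$$p[h]=\int_0^1U(h(s))\,ds,\qquad \gamma[h]=\int_0^1\frac{g(sh(s))}{s}\,ds,$$
and define
$$\Gamma(P)=\inf\{\gamma[h]:p[h]\ge P\},\qquad Q(P)=1-e^{-\Gamma(P)} .$$
These functions depend on the pair $(U,g)$, but not on the network.

**Proposition IV.2.** *Let $X$ be feasible. Suppose a policy in the benchmark class has trajectory at most $X$, in every class and at all times, and has delivery probability $P$. Then $G(X)\ge\Gamma(P)$. Consequently, the corresponding timers with trajectory $X$ deliver with probability at least $Q(P)$.*

Against all policies, the variational problem has an explicit solution.

**Proposition IV.3.** *For $U(h)=\min(h,1)$ we have $\Gamma(P)=\int_{1-P}^1g(s)\,ds/s$. For exponential timers this gives $Q(P)=P/2$. For window timers it gives*
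$$\inf_{0<P<1}\frac{Q(P)}P=1-\exp\Big(-\int_0^1\frac{1-e^{-s}}s\,ds\Big)=0.549\ldots$$

Let $P^*(X)$ be the supremum of the delivery probability over all policies with trajectory at most $X$. The propositions above give our main inequality: for every feasible $X$,
$$1-e^{-G_E(X)}\le P_E\le P^*(X)\le2\big(1-e^{-G_E(X)}\big).\tag{6}$$

*Remark IV.1.* The functional $G_E$ is concave. Maximizing it over a convex set of feasible trajectories, such as a sublevel set of the cost in [1], is therefore a convex problem. By (6), the exponential timers of a maximizer achieve at least half the delivery probability of every policy whose trajectory lies in that set.

## V. Extremal Networks

We first bound all timer rules at once.

**Proposition V.1.** *Let $X$ be feasible and let $\delta=\tau\max_ka_k<1$. Every timer rule with trajectory at most $X$ has delivery probability at most $1-\exp\big(-G_W(X)/(1-\delta)\big)$.*

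The next result shows that all four curves $Q$ are sharp. One class of relays and a single copy suffice.

**Proposition V.2.** *Fix $(U,g)$, $P\in(0,1)$ and $\varepsilon>0$. There are a single-class network, a deadline, and a policy in the benchmark class with feasible trajectory $X$ and delivery probability at least $P-\varepsilon$, such that:*

1. *if $g=g_E$, the exponential timers with trajectory $X$ deliver with probability at most $Q(P)+\varepsilon$;*
2. *if $g=g_W$, every timer rule with trajectory at most $X$ delivers with probability at most $Q(P)+\varepsilon$.*

Together with Proposition IV.2, this identifies the worst-case ratio in each of the four cases as
$$\kappa=\inf_{0<P<1}\frac{Q(P)}P=\inf_{h:\,p[h]>0}\frac{1-e^{-\gamma[h]}}{p[h]} .\tag{7}$$

*Remark V.1.* The factor two is also approached at an optimum of the linear quadratic problem of [1]. In its notation, take $K=1$, $\bar u=0$ and weights with $R=0$, and let $b>a$. The optimal control is $u\equiv0$, which means exponential timers of rate $b-a$. The same trajectory results if a relay discards its copy with probability $1-a/b$ after each destination contact.

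As $b\to\infty$, the timers deliver each copy with probability $b/(2b-a)\to1/2$, while the second policy delivers every copy. The delivery probabilities tend to $1-e^{-Na\tau/2}$ and $1-e^{-Na\tau}$. Their ratio tends to $1/2$ as $Na\tau\to0$.

## VI. Numerical Results

For the blind benchmark, points of the curve $\Gamma$ are obtained by maximizing $1-e^{-h}-\lambda g(sh)/s$ separately for each $s$. Write $\lambda=e^{-L}$ with $L>0$.

For window timers, the maximizer is $h(s)=L/(1-s)$, a limit of bounded functions. It gives
$$P=1-\int_1^\infty\frac{e^{-Lz}}{z^2}\,dz,\qquad \Gamma(P)=\int_0^\infty\frac{1-e^{-Lz}}{z(1+z)}\,dz .$$
The smallest ratio found is about $0.811$, near $L=0.9$ and $P=0.83$.

For exponential timers, the maximizer is the positive root of $h=L+2\ln(1+sh)$. The smallest ratio found is about $0.727$, near $L=0.48$ and $P=0.76$.

These two decimals are uncertified numerical evaluations of (7). No proposition depends on them.

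## VII. Conclusion

At a fixed mean trajectory, and hence at a fixed cost in the sense of [1], closed-loop control can at most double the delivery probability of exponential timers, and this factor is sharp. Time stamps reduce the factor to about $1.82$, which is optimal among timer rules.

The guarantees remain valid when only the totals $\int_0^\tau X_k\,dt$ are constrained and the timers may choose a different trajectory. We have not shown that the constants are sharp in that setting. Time-varying rates and non-Poisson contacts also remain open.

## Appendix

### Proof of Proposition III.1

The relays are independent, so we consider one relay and drop the indices. Let $p_j(t)$ be the probability that $\xi(t)=j$ and that the relay has not delivered before $t$. Put $F=p_0+p_1$ and $y=p_1/F$. Then $\dot F=-bp_1$, so $-\ln F(\tau)=\int_0^\tau by\,dt$. For the two bounds it suffices to prove
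$$\int_0^\tau by\,dt\ge a\int_0^\tau g(r)\,dt.\tag{8}$$

*Exponential timers.* Work on a component of $\{x>0\}$, with left endpoint $\alpha$. Since $M\ge-\dot x/x$, a copy survives from $s$ to $t$ with probability at most $x(t)/x(s)$. The relay is thus empty at every zero of $x$. Both $x$ and $E\xi$ solve $\dot v=a-(a+M)v$ and tend to $0$ at $\alpha$. The absolute value of their difference is nonincreasing, so they coincide.

From $\dot p_1=ap_0-(M+b)p_1$ we obtain
$$\dot y=a(1-y)-My-by(1-y),\qquad y(\alpha+)=0 .$$
Hence
$$x(t)-y(t)=\int_\alpha^tb\,y(v)(1-y(v))\,e^{-\int_v^t(a+M)}\,dv .$$
This shows that $y\le x$. Since $x(v)e^{-\int_v^t(a+M)}\le x(t)$, it also shows that $x(t)-y(t)\le b(t-\alpha)x(t)$. Moreover, $y\ge p_1\ge e^{-b\tau}x>0$. Thus $\phi=y/x$ lies in $(0,1]$ and $\phi(\alpha+)=1$.

Put $d=(1+r)\phi-1$. The rate $M$ cancels from the equation for $\phi$:
$$\dot\phi=\frac ax(1-\phi)-b\phi(1-y)\ge-\frac{bd}r .$$
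Let $w(v)=(1-v)^2/v$, which decreases on $(0,1]$, and let $V(\phi)=\int_\phi^1w(v)\,dv\ge0$. The sign of $d$ is that of $\phi-1/(1+r)$. Therefore
$$\frac{d}{dt}V(\phi)\le w(\phi)\frac{bd}r\le w\Big(\frac1{1+r}\Big)\frac{bd}r=b\big(r\phi-g_E(r)\big).$$
Integrate from $\alpha$, where $V$ vanishes, and use $ar\phi=by$. This gives (8) on the component. Both integrands vanish where $x=0$, so summing over the components proves (8).

*Window timers.* Clearly $E\xi(t)=1-e^{-a\theta(t)}=x(t)$. Fix $t$ and write $\theta=\theta(t)$. Let $\xi^\circ$ be the holding process generated by the source contacts before $t-\theta$ alone. The function $Z(s)=E\exp(-b\int_0^s\xi^\circ)$ is nonincreasing, and $p_0(t)=e^{-a\theta}Z(t)$.

If the first contact in the window occurs at $t-v$, then $\xi=\xi^\circ$ up to that time and $\xi=1$ on $(t-v,t]$. Hence
$$p_1(t)=\int_0^\theta ae^{-a(\theta-v)}e^{-bv}Z(t-v)\,dv\ge p_0(t)\int_0^\theta ae^{(a-b)v}\,dv .$$

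Now let $z(v)=\frac ab\,g_W\big(\frac ba(1-e^{-av})\big)$. Since $z\le1-e^{-av}$ and $z<a/b$,
$$z'=(a-bz)e^{-av}\le(a-bz)(1-z).$$
The odds $o=z/(1-z)$ therefore satisfy $o'\le a+(a-b)o$ and $o(0)=0$. It follows that
$$o(\theta)\le\int_0^\theta ae^{(a-b)v}dv\le \frac{p_1(t)}{p_0(t)}=\frac{y(t)}{1-y(t)} .$$
Thus $by(t)\ge bz(\theta)=a\,g_W(r(t))$, which proves (8). ∎

### Proof of Proposition IV.1

*All policies.* Let $I$ be the relay that delivers first. We claim that, for measurable $A\subset\Omega$,
$$\Pr\big((I,T)\in A\big)\le1-e^{-\mu(A)}.\tag{9}$$

Let $\sigma_1<\sigma_2<\cdots$ be the source contacts of relay $i$. We may generate its destination contacts on $(\sigma_j,\sigma_{j+1}]$ from a fresh Poisson process of rate $b_i$ started at $\sigma_j$. Let $\sigma_j+e_j$ be the first point of that process, whether or not it precedes $\sigma_{j+1}$. The $e_j$ are independent exponential variables, independent of the source contacts.

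Independent displacements of a Poisson process yield a Poisson process [13]. Hence the points $\sigma_j+e_j$ are Poisson with intensity $a_i(1-e^{-b_it})\le a_i$, independently across relays. If $I=i$ and $\sigma_j<T\le\sigma_{j+1}$, the relay held a copy throughout $(\sigma_j,T]$, so $T=\sigma_j+e_j$. The event in (9) thus requires one of these points to lie in $A$, which proves the claim.

The processes $\xi_i$ are adapted and left-continuous. The compensation formula for Poisson processes gives
$$E[c(I,T);\,T\le\tau]=\sum_i\int_0^\tau c(i,t)\,b_i\,E\big[\xi_i(t)\mathbf 1_{\{T\ge t\}}\big]dt .$$
The left side of (5) is therefore at most
$$E[1-c(I,T);\,T\le\tau]\le\int_0^1\Pr\big((I,T)\in A_q\big)\,dq,$$
and (9) proves (5).

*Blind policies.* Let $H_q$ be the exposure accumulated outside $A_q$. The total price paid is at least $\int_0^1H_q\,dq$. By (2) and (4), it suffices to show, for fixed $q$ and with $A=A_q$ and $\ell=\ell_q$, that
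$$E[\min(H,\ell)-H_q]\le\ell\big(1-e^{-\mu(A)}\big).\tag{10}$$

For $z=(i,\sigma)\in\Omega$ define
$$B_z(l)=\int_0^l\mathbf 1_A(i,\sigma+v/b_i)\,dv .$$
This is the exposure in $A$ of a copy received at $z$ and held for time $l/b_i$. The function $B_z$ is nondecreasing and 1-Lipschitz. By Fubini's theorem, $\int B_z(l)\,\mu(dz)\le l\mu(A)$.

For a finite set $\omega\subset\Omega$, put
$$\Phi(\omega)=\max\Big\{\sum_{z\in\omega}B_z(l_z):\ l_z\ge0,\ \sum_{z\in\omega} l_z\le\ell\Big\}\le\ell .$$
Shorten the policy's holding intervals until their total exposure is $\min(H,\ell)$. At most $H_q$ of this exposure lies outside $A$. Hence $\min(H,\ell)-H_q\le\Phi(\omega)$ when $\omega$ is the set of source contacts.

Next, with $m=\ell-\Phi(\omega)$, we have
$$\Phi(\omega\cup\{z\})\le\Phi(\omega)+B_z(m).$$
For allocations with $l_z\le m$ this is immediate. If $l_z>m$, the other points contribute at most $\ell-l_z$, while $B_z(l_z)\le B_z(m)+l_z-m$. Adding these two bounds gives the inequality.

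Adding an independent point of law $\mu/\mu(\Omega)$ therefore multiplies $E[\ell-\Phi]$ by at least $1-\mu(A)/\mu(\Omega)$. The source contacts consist of a Poisson number of such points, with mean $\mu(\Omega)$. Averaging over this number gives $E[\ell-\Phi]\ge\ell e^{-\mu(A)}$, which proves (10). ∎

### Proof of Proposition IV.2

Regard $r$ as a function on $\Omega$, so that $G(X)=\int g(r)\,d\mu$. Fix $\lambda>0$, take the price $c=\lambda g'(r)$, and let
$$\psi(c)=\sup_{v\ge0}\,(\lambda g(v)-cv).$$
Concavity of $g$ gives $\lambda g(r)=cr+\psi(c)$. The price is the same for all relays of a class, so the policy pays at most $\int cr\,d\mu$ in expectation.

Let $c^*$ be the nondecreasing rearrangement of $c$ on $(0,\mu(\Omega))$. By (4), the right side of (5) equals $\int_0^{\mu(\Omega)}e^{-u}f(c^*(u))\,du$. Hence
$$P-\lambda G(X)\le\int_0^{\mu(\Omega)}\big[e^{-u}f(c^*(u))-\psi(c^*(u))\big]du .$$
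For all $s,h,c\ge0$, the definition of $\psi$ gives
$$s(U(h)-ch)-\psi(c)\le sU(h)-\lambda g(sh).$$
The supremum of the right side over $h$ is nonnegative. Extending the integral to $u\in(0,\infty)$ and substituting $s=e^{-u}$, we obtain
$$P-\lambda G(X)\le\int_0^1\sup_{h\ge0}\Big[U(h)-\lambda\frac{g(sh)}s\Big]ds=\sup_{h(\cdot)}\big(p[h]-\lambda\gamma[h]\big).\tag{11}$$
For the equality, maximize pointwise over the first $n$ nonnegative rationals, starting with $0$, and use monotone convergence.

The function $\Gamma$ is convex. Indeed, Lyapunov's theorem says that a finite nonatomic $\mathbb R^n$-valued measure has convex range [14]. Given $h_1,h_2$ and $t\in[0,1]$, some subset of $(0,1)$ therefore carries the fraction $t$ of each of the four integrals $p[h_j],\gamma[h_j]$. Using $h_1$ on this set and $h_2$ elsewhere realizes the convex combination.

Also, $\Gamma(0)=0$ and $\Gamma$ is finite on $[0,1)$. If $\Gamma(P)=0$, there is nothing to prove. Otherwise $\Gamma$ has a positive subgradient at $P$, which we take as $1/\lambda$. For every $h$,
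$$\gamma[h]\ge\Gamma(p[h])\ge\Gamma(P)+(p[h]-P)/\lambda .$$
The right side of (11) is then at most $P-\lambda\Gamma(P)$, so $G(X)\ge\Gamma(P)$. The last assertion follows from Proposition III.1. ∎

### Proof of Proposition IV.3

We may assume $h\le1$. By concavity, $g(sh)\ge hg(s)$, and $k(s)=g(s)/s$ is decreasing. If $\int_0^1 h\ge P$, it follows that
$$\gamma[h]\ge\int_0^1hk\,ds\ge\int_{1-P}^1k\,ds .$$
Equality holds for $h=\mathbf 1_{(1-P,1)}$.

For $g_E$, this gives $\Gamma(P)=\ln\frac2{2-P}$, and so $Q(P)=P/2$.

For $g_W$, we have $Q''(P)=-e^{-\Gamma(P)}\big(k'(1-P)+k(1-P)^2\big)$. The function $1/k(s)=s+s/(e^s-1)$ has derivative at most $1$, so $k'+k^2\ge0$. Thus $Q$ is concave with $Q(0)=0$, and the infimum of $Q(P)/P$ is its limit as $P\to1$. ∎

### Proof of Proposition V.1

Condition on the seed. The relays are then independent. Let $\pi_i\le\delta$ be the conditional probability that relay $i$ delivers by time $\tau$.

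Apply the blind case of (5) to relay $i$ alone, with price $c=e^{-r}$. By (4) and $1-e^{-v}\le v$, the right side of (5) is at most $a_i\int_0^\tau f(c)\,dt$. Summing over relays and averaging over the seed gives
$$E\sum_i\pi_i\le\int\big(cr+f(c)\big)\,d\mu=G_W(X),$$
because $f(e^{-r})=1-e^{-r}-re^{-r}$. Finally,
$$\prod_i(1-\pi_i)\ge\exp\Big(-\frac{\sum_i\pi_i}{1-\delta}\Big),$$
and Jensen's inequality completes the proof. ∎

### Proof of Proposition V.2

Take $N$ relays with $a=1/N$ and $b=N$, and let $N\to\infty$. The first source contact in the network occurs at an exponential time $\sigma$ of mean $1$. Our policies retain only the copy handed over at that contact. Note that $r=bX$ and $G(X)=\int_0^\tau g(r)\,dt$.

*The policy for the full benchmark.* Let $\tau=-\ln(1-P)$, and keep the copy until it is delivered. The delivery probability tends to $P$, and
$$r(t)=\frac b{b-1}\big(e^{-t}-e^{-bt}\big)\longrightarrow\rho(t):=e^{-t}.$$
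By Proposition IV.3, $\int_0^\tau g(\rho)\,dt=\Gamma(P)$.

*The policy for the blind benchmark.* The functionals $p$ and $\gamma$ are 1-Lipschitz in $L^1$. We can therefore choose a strictly positive $h\in C^1[0,1]$ with
$$p[h]>P-\varepsilon/3,\qquad\gamma[h]<\Gamma(P)+\varepsilon/3 .$$
Choose $\tau$ with $e^{-\tau}<\varepsilon/3$, and keep the copy for time $h(e^{-\sigma})/b$. The delivery probability tends to
$$\int_{e^{-\tau}}^1U(h(s))\,ds>P-2\varepsilon/3 .$$
For large $b$, the expiry time has derivative at least $1/2$ in $\sigma$, so $X$ is Lipschitz. Moreover,
$$r(t)=b\int_0^te^{-\sigma}\mathbf 1_{\{t\le\sigma+h(e^{-\sigma})/b\}}\,d\sigma\longrightarrow\rho(t):=e^{-t}h(e^{-t}),$$
and $\int_0^\tau g(\rho)\,dt\le\gamma[h]$.

In both constructions, $X$ is feasible and positive on $(0,\tau]$. The functions $r$ are uniformly bounded and converge locally uniformly on $(0,\tau]$ to a positive continuous function $\rho$, with
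$$\int_0^\tau g(\rho)\,dt\le\Gamma(P)+\varepsilon/3.\tag{12}$$
For $g=g_W$, the claim now follows from Proposition V.1, since $\delta=\tau/N\to0$.

For $g=g_E$, use the notation of the proof of Proposition III.1 and put $\chi=p_1/x\in[0,1]$. Since $p_0\le1-x$,
$$\dot\chi=\frac ax\big(p_0-\chi(1-x)\big)-b\chi\le b\Big(\frac{1-\chi}r-\chi\Big).$$
Fix $t>0$ and $0<\rho_0<\rho(t)$. For some $\eta>0$ and all large $N$, we have $r\ge\rho_0$ on $[t-\eta,t]$. The differential inequality then gives
$$\chi(t)\le\frac1{1+\rho_0}+e^{-b\eta}.$$
Hence $\limsup_N\chi(t)\le1/(1+\rho(t))$.

Each relay delivers with probability $\pi=\int_0^\tau bp_1\,dt=N^{-1}\int_0^\tau r\chi\,dt$. The reverse Fatou lemma yields
$$\limsup_N N\pi\le\int_0^\tau g_E(\rho)\,dt .$$
Since $P_E=1-(1-\pi)^N$, inequality (12) gives $\limsup_N P_E\le Q(P)+\varepsilon/3$. ∎
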